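# Inferring Answers in a Decidable Language One Relation Away from Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gasarch and Lee showed that inferring the answers to queries about a function and inferring a program for it are incomparable tasks when the query language reduces to $[\mathrm{Succ},<]^2$. They asked whether their results hold for all languages with a decidable base. We show that they do not, by proving a theorem about definability. We construct a structure $\mathcal M$ on $\mathbb N$, with three binary relations and a decidable elementary diagram, such that

$$(\mathcal M,X)\text{ interprets }(\mathbb N,+,\times)\text{ for every relation }X\text{ not definable in }\mathcal M.$$

The relation $X$ may have any arity and need not be computable. In the corresponding query language $L$, the answers to the queries about a computable function are either decidable or equivalent to true arithmetic. The answers for a class of computable functions can be inferred exactly when all its members are definable in $\mathcal M$. Hence $\mathrm{QAN}(L)\subset\mathrm{PEX}$: in this language, inferring answers is strictly harder than inferring programs.

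*Key words:* Inductive Inference, Queries, Decidable Theories, Tree Automata

## 1 Introduction

A scientist may be able to settle questions about a phenomenon without knowing the law behind it. Suppose she can eventually settle *every* question that her language can express. Must she then be able to find the law?

Gasarch and Lee [11] made this precise. An *answer inference machine* receives a query about a computable function $f$, reads the values of $f$, and must converge to the answer. The type $\mathrm{QAN}(L)$ consists of the classes on which one machine succeeds for all queries in the language $L$. For languages reducible to $[\mathrm{Succ},<]^2$, they showed that answers and programs are incomparable. In particular, all answers may be inferable for a class whose programs no finite team can learn. Their proof codes arbitrary functions into sets so sparse that queries about them stay easy. Their first open problem asks whether decidability of the base language suffices for such results.

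Behind this lies a question about decidable structures. Can one always add a new relation whose theory is still tame, say computable in the limit, or at least arithmetical? We show that one cannot.

> There is a decidable structure $\mathcal M$ in a finite signature, with every element definable, such that every expansion of $\mathcal M$ by a non-definable relation interprets $(\mathbb N,+,\times)$.

For a computable new relation this is the largest possible jump, since the theory of any computable structure reduces to true arithmetic. In the query language of $\mathcal M$, the only computable functions whose answers can be inferred are the definable ones, and programs for those can be found by enumeration. The language is built for this purpose and does not define the usual order on $\mathbb N$.

The closest earlier work concerns a question of Elgot and Rabin [9]: is there a decidable structure whose proper expansions are all undecidable? Bès and Rabinovich [5] list the question as open and survey the partial results. Soprunov showed that no example interprets a regular ordering [18] or expands $(\mathbb N,<)$ [19]. Further obstructions appear in [4,5]. In the other direction, Bès and Cégielski [3] built a decidable structure that becomes undecidable when any constant is added.

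Our theorem gives an example for Elgot and Rabin, but answer inference needs much more than undecidability. An answer inference machine can handle a theory as hard as the halting problem. We must therefore exclude limit computable expansions too, and we exclude all arithmetical ones. For the limits of query learning in particular decidable languages, see [10,12,13].

Our structure is a Henkin model of the monadic theory of finite trees. Such models of trees and of words are studied in [14,16]. The decision procedure follows Thatcher and Wright [20] and Doner [8]. Factorial exponents play the role that they have in [9,11], and the idempotent words we use are of a kind familiar in semigroup theory [1]. The weakness of automata at choosing in trees [6] suggests that a path can be hidden from them. Section 5 uses the Myhill–Nerode idea for automata with advice [15]. Its passage from an arbitrary relation to a set is analogous to a theorem of Michaux and Villemaire on Presburger arithmetic [17].

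Section 2 fixes notation and Section 3 states the results. Section 4 builds the language and proves it decidable. Section 5 shows that every new relation defines one particular path in a tree, and Section 6 obtains arithmetic from that path. Section 7 compares answers with programs. The last section lists open problems.

## 2 Notations and Definitions

### 2.1 Standard Notations

We write $\subset$ for proper inclusion and $f[n]$ for the values $f(0),\dots,f(n)$. DEC is the class of total computable functions, and its subsets are *concept classes*. The types EX and BC and their team versions are standard [2,7]. PEX is the version of EX in which every conjecture is a total program. A subscript $0$ forbids mindchanges. Such a machine may wait before giving its one output.

*Definable* means first order definable with parameters. An *interpretation* may use a quotient by a definable equivalence relation. *True arithmetic* is the theory of $(\mathbb N,+,\times)$.

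### 2.2 Query Languages and Answer Inference Types

A structure on $\mathbb N$ with computable relations gives a first order *query language* $L$. It has symbols for these relations, equality, a constant for each number, and a function symbol $\mathcal F$. A *query* $\phi$ is a sentence of $L$, and $\phi(f)\in\{0,1\}$ is its truth value when $\mathcal F$ denotes $f$. The language has a *decidable base* if truth is decidable for the sentences without $\mathcal F$.

**Definition 2.1** ([11]) An *answer inference machine* (AIM) is a total machine $M$ with inputs $(\phi,f[n])$. A concept class $\mathcal C$ is in $\mathrm{QAN}(L)$ if some AIM satisfies

$$\lim_n M(\phi,f[n])=\phi(f)\qquad\text{for all }f\in\mathcal C\text{ and all queries }\phi .$$

For $\mathrm{Q}_i\mathrm{AN}(L)$ this is required only of prenex queries with at most $i$ quantifier blocks. For $\mathrm{QAN}_0(L)$ no mindchanges are allowed.

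In $\mathrm{QEX}(L)$, the learner is told the answers to the queries it asks and must converge to a program for $f$ [13].

### 2.3 Trees and Automata

A *tree* is a nonempty prefix-closed set $T\subseteq\{0,1\}^*$ in which each node $v$ has both children $v0,v1$ or neither. We write $T_v$ for the set consisting of $v$ and its descendants. The *preorder* $\prec$ lists a node, then its left subtree, then its right subtree. A *labelling* is a map from $T$ to a finite set.

An *automaton* over a finite alphabet $\Gamma$ has a finite state set $Q$, a set of accepting states, and maps $\delta_0:\Gamma\to Q$ and $\delta:\Gamma\times Q^2\to Q$. A *run* on $\lambda:T\to\Gamma$ is a labelling $\rho:T\to Q$ with

$$\rho(v)=\delta_0(\lambda(v))\ \text{ at leaves},\qquad \rho(v)=\delta(\lambda(v),\rho(v0),\rho(v1))\ \text{ elsewhere}.$$

A run *accepts* if its state at the root is accepting. On an infinite tree there may be several runs.

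### 2.4 Two Facts

The first fact is standard in the theory of finite semigroups.

**Fact 2.2** Let $H$ be a monoid with at most $k$ elements. Then $z^{k!}$ is idempotent for every $z\in H$. If $e$ is an idempotent in the least two-sided ideal of $H$, then $eHe$ is a group with identity $e$.

**Fact 2.3** There is a computable simple graph $G$ on $\mathbb N$ that interprets $(\mathbb N,+,\times)$.

**Proof:** Take a vertex for each number. For each true equation $n_1+n_2=n_3$ or $n_1\times n_2=n_3$, add a new triangle and join its $i$th corner to $n_i$. Add seven markers. One is joined to all the number vertices. For each operation and each $i$, one is joined to all the $i$th corners for that operation. With the markers as parameters, the numbers and both operations are definable. ■

## 3 Technical Summary

### 3.1 A Structure One Relation Away from Arithmetic

**Theorem 3.1** There are a structure $\mathcal M$ on $\mathbb N$ with three computable binary relations, a set $Z\subseteq\mathbb N$, and a constant $c$ with the following properties.

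a) The theory of $\mathcal M$ with constants for all elements is decidable. Every element is definable without parameters.

b) If $X$ is a relation of any finite arity that is not definable in $\mathcal M$, then $Z$ is definable in $(\mathcal M,X)$ with at most $c$ quantifier blocks.

c) $(\mathcal M,Z)$ interprets $(\mathbb N,+,\times)$.

The three parts are proved in Sections 4, 5 and 6. By (a) and (c), $Z$ is not definable in $\mathcal M$. Thus, up to interdefinability, $(\mathcal M,Z)$ is the *least* proper expansion of $\mathcal M$.

### 3.2 Inferring Answers versus Inferring Programs

From now on $L$ is the query language of $\mathcal M$, and DEF is the class of total functions whose graphs are definable in $\mathcal M$. Section 7 proves the following.

1. A concept class is in $\mathrm{QAN}(L)$ if and only if it is contained in DEF. Giving the AIM an arithmetical oracle does not change this.
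2. $\mathrm{QAN}(L)\subset\mathrm{PEX}$ and $\mathrm{QAN}_0(L)\subset\mathrm{PEX}_0$.
3. There is a $d$ such that $\mathrm{Q}_i\mathrm{AN}(L)=\mathrm{QAN}(L)$ for all $i\ge d$.

## 4 A Decidable Language with a Hidden Path

We build a tree with exactly one infinite path. The elements of $\mathcal M$ will be the subsets of the tree that are periodic with respect to one of a sequence of tilings. With only these sets available, the tree appears to be finite.

### 4.1 The Tree

Fix $G$ as in Fact 2.3. Let $(\mu_j,\nu_j)_{j\ge0}$ be a computable list of the pairs $(m,n)$ such that $m=n$ or $m$ is adjacent to $n$. We arrange that each such pair occurs infinitely often and that $\mu_j,\nu_j\le j$. Define alphabets

$$\Sigma_k=\{q_0,\dots,q_k\}\cup\{x_j,y_j:j<k\},\qquad A_k=\{0\}\cup\Sigma_k .$$

Let $\pi_k:\Sigma_{k+1}\to\Sigma_k$ be the identity on $\Sigma_k$, and put

$$\pi_k(q_{k+1})=q_k,\qquad \pi_k(x_k)=q_{\mu_k},\qquad \pi_k(y_k)=q_{\nu_k}.$$

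Computably assign a positive even integer $i_k(a)$ to each $a\in\Sigma_{k+1}$, so that for $a\ne b$,

$$i_k(a)=i_k(b)\iff \{a,b\}=\{x_j,y_j\}\text{ for some }j<k. \tag{1}$$

Let $s_{k,0}$ be the word of $\max_a i_k(a)$ zeros. For $a\in\Sigma_{k+1}$, obtain $s_{k,a}$ from it by replacing letter number $i_k(a)$ with $\pi_k(a)$. These words are distinct. Their exact form matters only in Section 6.

Let $w_k$ be the concatenation, in a fixed computable order, of all words over $A_k$ of length at most $k+1$. Put

$$e_k=w_k^{\,k!},\qquad \sigma_k(a)=(e_k\,s_{k,a}\,e_k)^{k!}\quad(a\in A_{k+1}).$$

The words $\sigma_k(a)$ are distinct, and each contains every letter of $A_k$. They have a common length $\ell_k\ge2$, which is divisible by $k!$.

**Lemma 4.1** Let $h$ be a morphism from $A_k^*$ onto a monoid $H$ with at most $k$ elements. Then all the words $\sigma_k(a)$ have the same image, and this image is idempotent.

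**Proof:** Each element of $H$ is the image of a word of length less than $k$, and hence of a factor of $w_k$. So $h(w_k)$ lies in the least ideal. By Fact 2.2, $e=h(e_k)$ is idempotent and $eHe$ is a group of order at most $k$. The $k!$th power of any element of that group is $e$. ■

**Construction of $T$**

We define finite tiles $B_k$ and $E_k$. The tile $E_k$ is a finite tree. The tile $B_k$ has vacant child places, called *exits*, indexed by $A_k$.

The tile $E_0$ is a leaf. The tile $B_0$ is a single node with left exit $0$ and right exit $q_0$.

Given $B_k$ and $E_k$, let $D_k(0)=E_k$. Let $D_k(n+1)$ be $B_k$ with a copy of $D_k(n)$ at every exit. Set

$$E_{k+1}=D_k(\ell_k).$$

In $D_k(2\ell_k)$, each word of length $\ell_k$ over $A_k$, read as a sequence of exits, leads to a copy of $D_k(\ell_k)$. For each $a\in A_{k+1}$, delete the copy reached by $\sigma_k(a)$ and call the vacated place exit $a$. The result is $B_{k+1}$.

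Finally, let $U_k$ consist of $B_k$ with $U_{k+1}$ at exit $0$ and a copy of $E_k$ at every other exit. Put $T=U_0$, and regard each $U_k$ as a subtree of $T$.

**End of Construction**

Each $U_k$ is cofinite in $T$. The only infinite path of $T$ passes through the roots of all the $U_k$. Call its set of nodes $Z$. Then $T_v$ is cofinite for $v\in Z$ and finite for $v\notin Z$.

The construction partitions $U_k$ into copies of $B_k$ and $E_k$, which we call *$k$-tiles*. For $v\in U_k$, let $\mathrm{pos}_k(v)\in B_k\sqcup E_k$ be the position of $v$ in its $k$-tile. On $U_{k+1}$, the map $\mathrm{pos}_{k+1}$ determines $\mathrm{pos}_k$. We will use two immediate properties.

* **(T1)** Every $(k+1)$-tile begins with a copy of $B_k$ and contains $k$-tiles of both kinds.
* **(T2)** Every path from the root of $B_{k+1}$ to an exit leaves some $k$-tile by exit $a$, for each $a\in A_k$.

### 4.2 Periodic Sets

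**Definition 4.2** A labelling of $T$ is *$k$-periodic* if its value at $v\in U_k$ depends only on $\mathrm{pos}_k(v)$. It is *periodic* if it is $k$-periodic for some $k$, and hence for all larger $k$. Let $\mathcal P$ be the family of subsets of $T$ with periodic characteristic function. Define

$$\mathcal M=(\mathcal P;\subseteq,R_0,R_1),\qquad R_i(S,S')\iff(\exists v\in S)[vi\in S'].$$

The family $\mathcal P$ is a Boolean algebra containing the finite sets, and so it contains every $T_v$. A periodic set is given by a level $k$ and a finite table. Equality and the three relations are decidable from such tables. We may therefore identify $\mathcal P$ with $\mathbb N$ by a computable enumeration without repetitions.

Nodes are identified with singletons, which are the atoms of $\mathcal P$. In this way $Z$ becomes a unary relation on $\mathcal M$. The relation $u\in T_v$ is definable: it says that $u$ belongs to every periodic set that contains $v$ and is closed under children. Hence $\prec$ is definable as well. Periodic labellings are treated as tuples of elements of $\mathcal M$.

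**Lemma 4.3**

a) If $\lambda$ is periodic, so is $v\mapsto\lambda(vi)$, with a special value at leaves.

b) If $P$ is periodic, so is $\{v:P\cap T_v\neq\emptyset\}$.

c) If $D$ is periodic and every node of $D$ has a child in $D$, then $D=\emptyset$.

d) If $C$ is periodic and $C\cap Z$ is infinite, then for some $g$ every downward path in $T$ with $g$ nodes meets $C$.

**Proof:** In each part let the given object be $k$-periodic.

a) By (T1), $\mathrm{pos}_{k+1}(v)$ determines whether $v$ is a leaf, and otherwise determines $\mathrm{pos}_k(vi)$. This holds even when $vi$ lies in the next $(k+1)$-tile.

b) This is clear for finite $P$. An infinite $P$ meets every $(k+1)$-tile, by (T1). So for $v\in U_{k+1}$, the set $T_v$ meets $P$ exactly when $v$ lies above an exit of its $(k+1)$-tile or $T_v$ meets $P$ inside that tile. This depends only on $\mathrm{pos}_{k+1}(v)$.

c) A nonempty $D$ would be an infinite subset of $Z$. But an infinite $D$ meets every $(k+1)$-tile, including the copies of $E_{k+1}$, which are disjoint from $Z$.

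d) Choose a node in $C\cap Z\cap U_k$. Its position lies on the path from the root of $B_k$ to some exit $a$. By (T2), every passage through a $(k+1)$-tile from root to exit meets $C$. Since $T-U_{k+1}$ is finite and the $(k+1)$-tiles have bounded size, every sufficiently long path contains such a passage. ■

**Lemma 4.4** Let $\lambda:T\to\Gamma$ be periodic.

a) Every automaton has exactly one periodic run on $\lambda$. This run can be computed from the automaton and $\lambda$.

b) Let $Q$ be finite and $\eta:Q\times\Gamma\times\{0,1\}\to Q$. If $\rho:T\to Q$ satisfies $\rho(vi)=\eta(\rho(v),\lambda(v),i)$ for all $vi\in T$, then $\rho$ is periodic.

**Proof:**

a) Choose $k\ge|Q|$ such that $\lambda$ is $k$-periodic. The labelled tile $B_k$ gives a map $\Phi:Q^{A_k}\to Q$ from the states at its exits to the state at its root. Let $p$ be the state at the root of the labelled tile $E_k$, and let $\psi(z)=\Phi(z,\dots,z)$. Since $\ell_k$ is a positive multiple of $|Q|!$,

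$$p':=\psi^{\ell_k}(p)=\psi^{2\ell_k}(p).$$

Thus $E_{k+1}$ has root state $p'$. So does $B_{k+1}$ when all its exits carry $p'$. Use these two finite runs on all the $(k+1)$-tiles, and extend upward over the finite set $T-U_{k+1}$. This gives a periodic run, effectively.

If two runs differ at a node, they differ at one of its children. Two periodic runs are therefore equal, by Lemma 4.3(c).

b) Choose $k\ge|Q|^{|Q|}$ such that $\lambda$ is $k$-periodic. Crossing $B_k$ to exit $a$ transforms the state by a map $h(a):Q\to Q$. By Lemma 4.1, crossing $B_{k+1}$ applies the same idempotent map $e$, whichever exit is taken. The state at the root of $U_{k+2}$ is in the range of $e$, so $e$ fixes it. All $(k+1)$-tiles in $U_{k+2}$ therefore have this state at their roots. Hence $\rho$ is $(k+2)$-periodic. ■

### 4.3 Decidability

For a finite tree, its *power set structure* is defined like $\mathcal M$, using all subsets.

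**Theorem 4.5**

a) The theory of $\mathcal M$ with constants is decidable.

b) A sentence that holds in the power set structures of all finite trees holds in $\mathcal M$.

c) Every element of $\mathcal M$ is definable without parameters.

**Proof:**

a) For each formula $\theta(S_1,\dots,S_r)$ we compute an automaton over $\{0,1\}^r$ whose periodic run accepts exactly when $\theta$ holds. The automata are the usual ones for finite trees [8,20]. We check that they remain correct on $T$.

For an atomic formula, the state at $v$ records the label of $v$ and whether $T_v$ contains a witness. A witness is a node of $S-S'$ in the case of inclusion, and a node $u\in S$ with $ui\in S'$ in the case of $R_i$. This intended run is periodic by Lemma 4.3(a,b). Equality is mutual inclusion. Products and complements of automata handle the connectives, since periodic runs exist and are unique.

For $\exists S$, let $\mathcal A$ be an automaton over $\Gamma\times\{0,1\}$. Let $\mathcal A'$ be the subset automaton over $\Gamma$ obtained by guessing the last bit. Let $\rho'$ be its periodic run on a periodic $\lambda$. We claim that $\rho'(\text{root})$ is the set of root states of the periodic runs of $\mathcal A$ on the labellings $(\lambda,S)$ with $S\in\mathcal P$.

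Let $\rho$ be such a run. Every node of the periodic set $\{v:\rho(v)\notin\rho'(v)\}$ has a child in that set. So the set is empty.

Conversely, start with any state in $\rho'(\text{root})$ and work downward. At an inner node $v$ with current state $p\in\rho'(v)$, choose a bit and states in $\rho'(v0),\rho'(v1)$ that yield $p$. At a leaf, choose a bit that yields $p$. Make each choice a fixed function of $p$ and of $(\lambda(v),\rho'(v0),\rho'(v1))$. By Lemmas 4.3(a) and 4.4(b), the chosen states and bits are periodic. This proves the claim.

To decide $\theta$ at given periodic sets, compute the periodic run by Lemma 4.4(a).

b) Consider the automaton of a sentence. In the proof of Lemma 4.4(a), its state at the root of $U_{k+1}$ equals its state at the root of $E_{k+1}$. So the sentence has the same truth value on $T$ as on the finite tree obtained by replacing $U_{k+1}$ with $E_{k+1}$.

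c) Each node is definable by its address. The $k$-tile with root $v$ is a copy of $E_k$ exactly when $T_v$ is isomorphic to $E_k$, because otherwise $T_v$ properly contains such a copy. This is a first order condition on $v$. Together with the position of the parent, it determines the position of each non-root node of $U_k$. Thus $\mathrm{pos}_k$ is the unique labelling of $U_k$ satisfying a certain formula, and its fibres are definable elements. Every periodic set is a Boolean combination of such fibres and singletons. ■

**Note 4.6** By part (b), every nonempty periodic set has a $\prec$-least node. Also $\prec$ has a last node, and each node other than the root has an immediate $\prec$-predecessor. For the same reason, $\mathcal M$ defines no linear order of type $\omega$.

## 5 When is a Relation Definable?

We show that a relation is definable as soon as it defines no new set of nodes. The idea is to measure how much information the relation passes through each node. Doing so cuts $T$ definably into finite pieces. If the cut is periodic, then the pieces have bounded size, and an automaton can compute the relation.

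**Lemma 5.1** There is a constant $c_0$ with the following property. Let $X\subseteq\mathcal P^r$. Suppose that every set of nodes definable in $(\mathcal M,X)$ with at most $c_0$ quantifier blocks is periodic. Then $X$ is definable in $\mathcal M$.

**Proof:** We first assume that all definable sets of nodes are periodic, and count quantifier blocks at the end. In this proof, definability refers to $(\mathcal M,X)$ unless stated otherwise.

Put $\Gamma=\{0,1\}^r$ and view $X$ as a set of periodic labellings $T\to\Gamma$. A *labelling of $T_v$* will mean an $r$-tuple of periodic subsets of $T_v$, and likewise for $T-T_v$. For labellings $\alpha,\alpha'$ of $T_v$, define

$$\alpha\sim_v\alpha'\iff\text{for all labellings }\gamma\text{ of }T-T_v:\ \ [\gamma\cup\alpha\in X\Leftrightarrow\gamma\cup\alpha'\in X].$$

This equivalence relation is definable uniformly in $v$. It has a finite number $\kappa(v)$ of classes, because one of $T_v$ and $T-T_v$ is finite.

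At an inner node $v$, the class of $\alpha$ is determined by $\alpha(v)$ and the classes of its restrictions to $T_{v0}$ and $T_{v1}$. To see this, replace one restriction at a time by an equivalent one. In particular,

$$\kappa(v)\le|\Gamma|\,\kappa(v0)\,\kappa(v1)\ \text{ at inner nodes},\qquad\kappa(v)\le|\Gamma|\ \text{ at leaves}. \tag{2}$$

Fix an order on $\Gamma$. By Note 4.6, two distinct periodic labellings have a $\prec$-first difference. Comparing their values there gives a definable lexicographic order.

*Step 1: Every class of $\sim_v$ has a least member.*

Fix a class. Call a node $u$ *good* if, among the restrictions of its members to $\{w:w\preceq u\}$, there is a lexicographically least one. The nodes that are not good form a definable set, which is therefore periodic.

If this set is nonempty, let $u$ be its least node. The root is good since $\Gamma$ is finite. So $u$ has an immediate predecessor, which is good. Among the members with least restriction up to that predecessor, take one with least value at $u$. This shows that $u$ is good, a contradiction. Hence the last node is good, which proves the claim.

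Call the least members of the classes the *representatives at $v$*.

*Step 2: The numbers $\kappa(v)$ are bounded.*

Let $W(v)\subseteq T_v$ be the set of first differences of pairs of distinct representatives at $v$. It is finite, and the relation $u\in W(v)$ is definable. Distinct representatives have distinct restrictions to $W(v)$, so

$$\kappa(v)\le|\Gamma|^{|W(v)|}. \tag{3}$$

Let $K(v)$ consist of $v$ and all nodes on the paths from $v$ to members of $W(v)$. This is a finite connected set. Write $v\to w$ if $w\notin K(v)$ and the parent of $w$ is in $K(v)$. Let $C$ be the set of nodes reachable from the root by zero or more such steps. The sets $K(v)$ with $v\in C$ partition $T$, and each meets $C$ only in its top node.

The set $C$ is definable. Indeed, a chain of steps from the root to $u$ lies within the finite path from the root to $u$. All subsets of that path are elements of $\mathcal M$, so reachability along it is first order. Hence $C$ is periodic.

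The path $Z$ must leave each finite piece that it enters, so $C\cap Z$ is infinite. By Lemma 4.3(d), all the pieces $K(v)$ with $v\in C$ have depth at most some $g$. They therefore have bounded size, and (3) bounds $\kappa$ on $C$. Every path down from an arbitrary node reaches $C$ or a leaf within $g$ steps. Now (2) gives a bound $\kappa^*$ for $\kappa$ on all of $T$.

*Step 3: $X$ is definable in $\mathcal M$.*

Number the classes at $v$ as $1,\dots,\kappa(v)$, in the order of their representatives. For an inner node $v$, let $\tau(v)$ be the table that computes the class number at $v$ from the label of $v$ and the class numbers at its children. Fill unused entries with $1$, so that $\tau(v)$ maps $\Gamma\times\{1,\dots,\kappa^*\}^2$ to $\{1,\dots,\kappa^*\}$. For a leaf, let $\tau(v)$ be the table that computes the class number from the label.

There are finitely many possible tables, and each fibre of $\tau$ is definable. So $\tau$ is periodic.

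For a periodic $\lambda$, let $\rho_\lambda(v)$ be the number of the class of $\lambda$ restricted to $T_v$. The fibres of $\rho_\lambda$ are definable with parameter $\lambda$, so $\rho_\lambda$ is periodic too. It is a run on $(\lambda,\tau)$ of the automaton that applies the table found at each node. By Lemma 4.4(a), it is the only periodic run.

The relation $X$ is a union of classes at the root. Let $I$ be the set of their numbers. Then

$$\lambda\in X\iff\text{some periodic run on }(\lambda,\tau)\text{ has its root state in }I .$$

The right side is a formula of $\mathcal M$, with the fibres of $\tau$ as parameters.

*Step 4: Counting quantifier blocks.*

The hypothesis was applied only to the sets in Step 1, to $C$, and to the fibres of $\tau$ and $\rho_\lambda$. Their definitions follow fixed schemes. The arity $r$ affects only the lengths of tuples and of Boolean combinations. The bound $\kappa^*$ enters only through Boolean combinations and statements of the form "at least $i$ representatives precede this one." Such a statement is one existential block followed by a conjunction of instances of fixed formulas. A Boolean combination of formulas with $b$ blocks needs at most $b+1$ blocks. So a single constant $c_0$ suffices for all $r$ and $X$. ■

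**Theorem 5.2** There is a constant $c$ such that, for every relation $X$ not definable in $\mathcal M$, the path $Z$ is definable in $(\mathcal M,X)$ with at most $c$ quantifier blocks.

**Proof:** Lemma 5.1 gives a non-periodic set $P$ of nodes that is definable with at most $c_0$ blocks. If $v\notin Z$, then $P\cap T_v$ is finite and hence periodic. If $v\in Z$, then $P\cap T_v$ is a finite variant of $P$ and hence not periodic. Thus

$$v\in Z\iff\neg(\exists S)(\forall u)\,[\,u\in S\Leftrightarrow u\in P\cap T_v\,].\qquad ■$$

## 6 From the Path to Arithmetic

In $(\mathcal M,Z)$ we can ask where a periodic set is able to predict the turns of $Z$. We recover the graph $G$ from the places where prediction fails.

### 6.1 Forks and Threads

The *main path* of $B_k$ leads from its root to exit $0$. For $a\in\Sigma_k$, let $\beta_k(a)$ be the node at which the path to exit $a$ leaves the main path. We call these nodes the *forks* of $B_k$. Comparing $\sigma_k(a)$ with $\sigma_k(0)$ gives the following.

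* **(F)** For $a\in\Sigma_{k+1}$, the fork $\beta_{k+1}(a)$ lies in $k$-tile number $|e_k|+i_k(a)$ along the main path of $B_{k+1}$. Its position in that tile is $\beta_k(\pi_k(a))$.

The pairs $(i_k(a),\pi_k(a))$ are distinct, so by induction each $\beta_k$ is injective. It follows that two root-to-exit paths of $B_k$ can separate only at a fork.

A *thread* is a sequence $t=(t_k)_{k\ge0}$ with $t_k\in\Sigma_k$ and $\pi_k(t_{k+1})=t_k$. The threads form a compact space $\Theta$ in the product topology. By the definition of $\pi_k$, they are exactly the following:

* for each $n\in\mathbb N\cup\{\infty\}$, the thread $\hat q_n=(q_{\min(k,n)})_k$;
* for each $j$, the thread $\hat x_j$, which agrees with $\hat q_{\mu_j}$ for $k\le j$ and equals $x_j$ for $k>j$;
* for each $j$, the thread $\hat y_j$, which agrees with $\hat q_{\nu_j}$ for $k\le j$ and equals $y_j$ for $k>j$.

The threads $\hat x_j$ and $\hat y_j$ are isolated. The remaining set $V=\{\hat q_n:n\le\infty\}$ is a convergent sequence together with its limit $\hat q_\infty$.

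For a $k$-periodic set $S$, define

$$[S]=\{t\in\Theta: S\text{ contains the nodes of }U_k\text{ with position }\beta_k(t_k)\}.$$

By (F), this does not depend on $k$. The map $S\mapsto[S]$ is a Boolean homomorphism from $\mathcal P$ onto the clopen subsets of $\Theta$.

### 6.2 The Interpretation

**Definition 6.1** Let $S,S'\in\mathcal P$.

a) $S$ is *predictable* if there is a $Y\in\mathcal P$ such that $u\in Y\Leftrightarrow u0\in Z$ for all $u\in S\cap Z$.

b) $S$ and $S'$ are *linked* if there is a $C\in\mathcal P$, with $C\cap Z$ infinite, that satisfies the following. For every predictable $P$ there are distinct nodes
$$u\in(S\cap Z)-P,\qquad v\in(S'\cap Z)-P$$
such that the segment of $Z$ between $u$ and $v$, including its ends, avoids $C$.

c) $S$ is *thin* if it is a union of two periodic sets, neither of which is linked to itself.

All three notions are definable in $(\mathcal M,Z)$. Here "$C\cap Z$ is infinite" is expressed by saying that every node of $Z$ has a descendant in $C\cap Z$.

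**Lemma 6.2** $S$ is predictable if and only if $[S]=\emptyset$.

**Proof:** Let $S$ be $k$-periodic. Every letter of $\Sigma_k$ occurs in a thread. So if $[S]=\emptyset$, then $S$ contains no node of $U_k$ at a fork position. At each node of $S\cap Z\cap U_k$, the position then determines which way $Z$ turns. This gives a $k$-periodic $Y$, since the finitely many nodes outside $U_k$ can be treated individually.

Suppose $[S]\neq\emptyset$, and let $Y\in\mathcal P$. Choose $k$ such that $S$ and $Y$ are both $k$-periodic. Then $S$ contains all nodes with some position $\beta_k(a)$. By (T2), $Z$ leaves one $k$-tile by exit $0$ and another by exit $a$. It turns in opposite directions at position $\beta_k(a)$ in these two tiles, while $Y$ has the same value at both nodes. So $Y$ fails. ■

**Lemma 6.3** $S$ and $S'$ are linked if and only if, for some $j$, one of $\hat x_j,\hat y_j$ is in $[S]$ and the other is in $[S']$.

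**Proof:** Suppose $\hat x_j\in[S]$ and $\hat y_j\in[S']$; the other case is symmetric. Let $C$ be the set of roots of the $(j+1)$-tiles. By (1), (F) and induction on $k>j$, the forks $\beta_k(x_j)$ and $\beta_k(y_j)$ lie in a common $(j+1)$-tile. Neither is the root of that tile, since $e_j$ is nonempty.

Given a predictable $P$, choose $k>j$ such that $S,S',P$ are $k$-periodic. The path $Z$ follows the main path in the first tile of $U_k$. Let $u$ and $v$ be the forks $\beta_k(x_j)$ and $\beta_k(y_j)$ of that tile. Then $u\in S$ and $v\in S'$, and the segment between them avoids $C$. Neither node is in $P$, by Lemma 6.2.

Conversely, let $C$ witness that $S$ and $S'$ are linked, and take $g$ from Lemma 4.3(d). Choose $k$ such that $S,S'$ are $k$-periodic and every root-to-exit path of $B_k$ has at least $g$ nodes. Let $P$ consist of all nodes of $T$ except the forks of the $(k+1)$-tiles. It is predictable by Lemma 6.2.

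We obtain forks $u\in S$ and $v\in S'$ on $Z$, at positions $\beta_{k+1}(a)$ and $\beta_{k+1}(b)$, such that the segment between them avoids $C$. This segment cannot cross a whole $k$-tile.

If $u$ and $v$ were in different $(k+1)$-tiles, the segment would cross the first $k$-tile of the lower one. So they are in the same tile, and $a\neq b$. If the even numbers $i_k(a)$ and $i_k(b)$ differed, the segment would again cross a $k$-tile. Hence $\{a,b\}=\{x_j,y_j\}$ for some $j$, by (1). The corresponding threads lie in $[S]$ and $[S']$. ■

**Corollary 6.4** Let $m,n\in\mathbb N$ be equal or adjacent in $G$. If $\hat q_m\in[S]$ and $\hat q_n\in[S']$, then $S$ and $S'$ are linked.

**Proof:** There are infinitely many $j$ with $(\mu_j,\nu_j)=(m,n)$. Along them, $\hat x_j\to\hat q_m$ and $\hat y_j\to\hat q_n$. Since $[S]$ and $[S']$ are open, Lemma 6.3 applies. ■

**Lemma 6.5** $S$ is thin if and only if $[S]\cap V=\emptyset$.

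**Proof:** If $[S]$ avoids $V$, then it is a compact set of isolated points and so is finite. Split $S$ into two periodic sets, one receiving its threads $\hat x_j$ and the other its threads $\hat y_j$. By Lemma 6.3, neither set is linked to itself.

If the open set $[S]$ meets $V$, then it contains $\hat q_n$ for some finite $n$. Whenever $S=S_1\cup S_2$, some $[S_i]$ contains $\hat q_n$. That $S_i$ is linked to itself by Corollary 6.4. ■

**Theorem 6.6** $(\mathcal M,Z)$ interprets $G$, and hence interprets $(\mathbb N,+,\times)$.

**Proof:** By Lemma 6.5, the quotient of $\mathcal P$ by the thin sets is the algebra of clopen subsets of $V$. Its atoms are the sets $\{\hat q_n\}$ with $n\in\mathbb N$. Say that $S$ *represents* $n$ if $[S]\cap V=\{\hat q_n\}$. Then "$S$ represents a vertex" and "$S$ and $S'$ represent the same vertex" are definable.

We claim that distinct $m,n$ are adjacent if and only if every set representing $m$ is linked to every set representing $n$. One direction is Corollary 6.4.

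For the other, take $k>m,n$ and choose $S,S'$ with

$$[S]=\{t:t_k=q_m\},\qquad[S']=\{t:t_k=q_n\}.$$

These sets represent $m$ and $n$. If they are linked, Lemma 6.3 gives a $j$ such that the $k$th entries of $\hat x_j$ and $\hat y_j$ are $q_m$ and $q_n$ in some order. This forces $j\ge k$ and $\{\mu_j,\nu_j\}=\{m,n\}$. So $m$ and $n$ are adjacent. ■

Theorems 4.5, 5.2 and 6.6 together prove Theorem 3.1.

## 7 Inferring Answers versus Inferring Programs

By Theorem 4.5(a), we can effectively list the formulas of $\mathcal M$ that define total functions. This gives a uniformly computable enumeration $f_0,f_1,\dots$ of DEF. For a total function $f$, let $\mathrm{Th}(f)$ be the set of queries of $L$ that are true of $f$.

### 7.1 A Dichotomy for Answers

**Theorem 7.1** There is a constant $d$ such that the following hold.

a) The value $\phi(f_e)$ is computable from $\phi$ and $e$.

b) If $f\notin\mathrm{DEF}$, then true arithmetic is many-one reducible to $\mathrm{Th}(f)$. If $f$ is also computable, the two are many-one equivalent.

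c) If $f\notin\mathrm{DEF}$, then $\emptyset''$ is many-one reducible to $\mathrm{Th}(f)$ using only queries with at most $d$ quantifier blocks.

**Proof:**

a) Replace $\mathcal F$ by the definition of $f_e$ and apply Theorem 4.5(a).

b) Apply Theorem 3.1 to the graph of $f$. For the converse reduction, note that $(\mathcal M,f)$ is a computable structure when $f$ is computable.

c) Fix an arithmetical formula defining $\emptyset''$. Its translation is a fixed formula $\theta(S)$ of $(\mathcal M,Z)$. From a number $n$ we can compute a periodic set $S_n$ representing the corresponding vertex of $G$. Then $n\in\emptyset''$ if and only if $\theta(S_n)$ holds. Replace $Z$ by its definition from Theorem 5.2. The number of blocks in the resulting query is bounded independently of $n$ and $f$. ■

**Theorem 7.2** For $\mathcal C\subseteq\mathrm{DEC}$, the following are equivalent.

1. $\mathcal C\subseteq\mathrm{DEF}$.
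2. $\mathcal C\in\mathrm{QAN}(L)$.
3. $\mathcal C\in\mathrm{Q}_d\mathrm{AN}(L)$.
4. For each $f\in\mathcal C$, some AIM with an arithmetical oracle infers the answers to all queries about $f$.

In particular, $\mathrm{Q}_i\mathrm{AN}(L)=\mathrm{QAN}(L)$ for all $i\ge d$.

**Proof:** Assume (1). On input $(\phi,f[n])$, find the least $e\le n$ such that $f_e$ agrees with $f[n]$, taking $e=0$ if there is none. Output $\phi(f_e)$. For $f\in\mathrm{DEF}$ the index converges to one with $f_e=f$. This proves (2), which implies (3) and (4).

Suppose some $f\in\mathcal C$ is not in DEF. Since $f$ is computable, the limiting answers of an AIM with oracle $O$ on $f$ are computable from $O'$. Under (3), Theorem 7.1(c) would give $\emptyset''\le_T\emptyset'$. Under (4), Theorem 7.1(b) would make true arithmetic arithmetical. Both are impossible. ■

### 7.2 Answers Yield Programs

**Theorem 7.3** $\mathrm{QAN}(L)\subset\mathrm{PEX}$ and $\mathrm{QAN}_0(L)\subset\mathrm{PEX}_0$.

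**Proof:** The search in the preceding proof conjectures only the total functions $f_e$. So $\mathrm{DEF}\in\mathrm{PEX}$, and Theorem 7.2 gives the first inclusion.

Let $M$ witness $\mathcal C\in\mathrm{QAN}_0(L)$. Then $\mathcal C\subseteq\mathrm{DEF}$. Given the values of $f\in\mathcal C$, dovetail $M$ on the queries "$\mathcal F=f_e$". Every answer that $M$ gives is correct, and one of them is eventually yes. Output a program for that $f_e$. This gives the second inclusion.

The computable function $f(n)=f_n(n)+1$ is not in DEF. Hence $\{f\}\in\mathrm{PEX}_0-\mathrm{QAN}(L)$, and both inclusions are proper. ■

For languages $L'$ reducible to $[\mathrm{Succ},<]^2$, Gasarch and Lee [11, Corollary 7.16] show that even $\mathrm{QAN}_0(L')$ is contained in no team type $[1,n]\mathrm{BC}$. Theorem 7.3 shows that a decidable base does not guarantee this, even if the AIM may change its mind freely. Their lifting of separations to query inference also fails for $L$.

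**Corollary 7.4** $\mathrm{DEC}\in\mathrm{QEX}(L)$.

**Proof:** The path $Z$ is the only set of nodes that contains the root and contains a child of each of its members. So for each formula $\zeta(v)$ of $L$, a query can ask whether $\zeta$ defines $Z$. The learner alternates these queries with the queries "$\mathcal F=f_e$". By Theorem 5.2, some answer is yes.

If $f=f_e$, the learner is done. If $\zeta$ defines $Z$, then by Theorem 6.6 it can decide true arithmetic through further queries. It then lists the total programs and identifies $f$ by enumeration. ■

**Note 7.5** The implication (1)⇒(2) of Theorem 7.2 uses only that the base is decidable. So every decidable language can infer the answers for its own definable functions. The language $L$ can infer them for no other computable function.

## 8 Open Problems

**Defining arithmetic:** Our interpretation lives on a quotient of $\mathcal M$. Is there a decidable structure on $\mathbb N$ in which every non-definable relation *defines* addition and multiplication on the domain itself?

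**Query languages:** Which decidable languages $L'$ satisfy $\mathrm{QAN}(L')\subseteq\mathrm{EX}$? The structure $\mathcal M$ has the independence property. Is that necessary?

**Quantifiers:** What is the least $d$ for which Theorem 7.2 holds? Is there a decidable language for which its analogue holds with $d=2$?
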